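# One More Greedy Sensor Beats Every Decentralized Schedule: Average Age of Unit-Battery Energy Harvesting Sensors without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of $N$ energy harvesting sensors reporting on one physical process is studied. The sensors have independent Poisson energy arrivals and independent memoryless erasure channels. They share a clock and may follow any jointly designed online policy, but they cannot hear one another and receive no feedback. For identical sensors with unit batteries, unit harvesting rate and erasure probability $q$, the minimum average age of information (AoI) is shown to exceed $1/((1-q)(N+1))$ for every $N$. This is the AoI of $N+1$ *greedy* sensors, which transmit whenever energy arrives. Threshold policies show that the constant $1$ in $N+1$ is sharp as $N\to\infty$. Next, the probability that the AoI reaches a deadline $s\le\min\{1/20,(1-q)/2\}$ is minimized *exactly* for every $N$, by a threshold policy that ignores the common clock. Finally, for batteries of any size $B$, no erasures and $s\le1/20$, the minimum violation probability is shown to decay in $N$ with exponent exactly $Bs+\ln(s+e^{-s})$. All converses rest on bounding the time-averaged logarithm of the probability that one sensor delivers nothing in a window.

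## I. Introduction

We study $N$ energy harvesting sensors that measure the same phenomenon and update one destination through erasure channels, with no feedback and no communication among themselves. An update from any sensor resets the AoI, which is the time since the freshest delivered measurement was taken. We ask how much such a group can gain by scheduling its transmissions.

For one sensor on a perfect channel, threshold policies are age-optimal with a unit battery [3], [4] and with any finite battery [5], [6]. Erasures with an infinite battery are treated in [7]. Our starting point is the work of Arafa, Yang, Ulukus and Poor [1], who introduce the unit-battery sensor with erasures and no feedback, and compare threshold and greedy updating. Their extension [2] lets several sources share one sensor. Several sensors observing one process are analyzed as parallel queues in [8], and under a central scheduler in [9]–[11]. Decentralized energy harvesting transmitters are optimized numerically in [12], where the distribution of battery levels serves as the state and stationary rules are found to be suboptimal. Experimental work uses groups of batteryless nodes to emulate a continuously powered sensor [13], and builds mechanisms to synchronize such nodes [14].

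For our problem, take identical sensors with unit harvesting rate. Greedy updating gives an average AoI of $1/((1-q)N)$. Pooling all the energy in one infinite battery gives the lower bound $(1+q)/(2(1-q)N)$ [7], which is the best published converse that we know of. The two differ by a factor of up to $2$. Closing the gap requires controlling all policies in which the sensors take turns, and these are neither stationary nor of renewal type.

In this paper, we close that gap for unit batteries and obtain the following results.

1. We bound the entire AoI distribution, for every decentralized policy and all battery sizes, harvesting rates and erasure probabilities (Theorem 1).
2. With unit batteries, adding one copy of the best sensor and updating greedily gives a lower average AoI than any decentralized policy. For identical sensors, the optimal policy is worth $1-O((\ln N)^2/N)$ additional sensors (Theorem 2). The form of this statement is borrowed from Bulow and Klemperer [15], who compare an optimal auction with a simple auction that has one more bidder.
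3. With unit batteries and short deadlines, we find the minimum violation probability and an optimal policy, for every $N$ (Theorem 3).
4. For identical sensors with any battery size, no erasures and short deadlines, we find the exact decay exponent of that probability (Theorem 4).

From [1] we use the threshold policy, its AoI formula, and the idea of a genie-aided converse. The converse in [1] restricts how a sensor may act between successful updates. We do not rely on it, and our genie imposes no restriction on the policy.

## II. System Model and Problem Formulation

Sensor $i\in\{1,\dots,N\}$ harvests energy units according to a Poisson process of rate $r_i$, independently of the other sensors. Its battery holds $B_i$ units and is empty at time $0$. A unit that finds the battery full is lost.

An update attempt spends one stored unit and carries a fresh measurement. It is delivered instantly with probability $p_i=1-q_i>0$ and is otherwise erased, independently of everything else. Attempts do not interfere. At any instant an arrival is processed before any attempt, and battery levels are right-continuous. We write $\mu_i=p_ir_i$. The sensors are called *identical* if $r_i=1$, $q_i=q$ and $B_i=B$ for all $i$.

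**Definition 1 (Decentralized Policy).** Let $U$ be a random seed, known to all sensors and independent of the arrivals and erasures. The attempt times of sensor $i$ are stopping times of the filtration generated by $U$ and its own energy arrivals. In the variant with *private acknowledgments*, each sensor also learns the outcomes of its own attempts.

Policies may depend on absolute time, so the sensors have a common clock. No stationarity, symmetry or moment condition is imposed.

Let $a(t)$ be the time since the last successful update from any sensor, with $a(0)=0$. The average AoI, and the violation probability of a deadline $s>0$, are

$$
\Delta=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E[a(t)]\,dt,\qquad
V(s)=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb P(a(t)\ge s)\,dt. \tag{1}
$$

Their infima over decentralized policies without feedback are $\Delta^*$ and $V^*(s)$. All our lower bounds also hold with $\liminf$ in (1).

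For $t\ge s$, let $I_t=(t-s,t]$. Let $v_i(t)$ be the probability, given $U$, that sensor $i$ has no success in $I_t$. The sensors are independent given $U$, so

$$
\mathbb P(a(t)\ge s\mid U)=\prod_{i=1}^N v_i(t). \tag{2}
$$

Under the *greedy* policy, every unit is spent on arrival. Successes then form a Poisson process, and $\Delta=1/\sum_i\mu_i$.

Under the *$\theta$-threshold* policy [1], a unit-battery sensor transmits as soon as it has energy and at least $\theta$ has passed since its own last attempt. The gaps between attempts are i.i.d. copies of $X=\max\{\theta,\tau\}$, where $\tau$ is exponential with rate $r_i$. Define

$$
\rho(x)=\frac1{x+e^{-x}},
$$

so that $1/\mathbb E[X]=r_i\rho(r_i\theta)$. By Blackwell's theorem [16], the expected number of points in $I_t$ of a nonlattice, possibly delayed, renewal process tends to $s/\mathbb E[X]$. A window of length $s\le\theta$ contains at most one attempt. Therefore

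$$
\lim_{t\to\infty}v_i(t)=1-\mu_is\,\rho(r_i\theta),\qquad s\le\theta. \tag{3}
$$

## III. Key Characteristic of All Policies: A Logarithmic Budget

If the sensors were stationary and independent, the union bound $v_i\ge1-\mu_is$ would already give a converse. A common clock defeats this argument, since a sensor can make $v_i(t)$ very small during its own turn. We show that the time average of $-\ln v_i(t)$ nevertheless remains limited. Intuitively, a unit-rate sensor that saves for a time $u$ misses its turn with probability $e^{-u}$, so it spends time $u$ to raise $-\ln v_i$ to $u$.

**Theorem 1.** *Let $\psi(x)=x^2/(1-e^{-x})$. Every decentralized policy, even with private acknowledgments, satisfies*

$$
V(s)\ \ge\ \exp\Big(-\sum_{i=1}^N\big[(B_i-1)\mu_is+\psi(\mu_is)\big]\Big),\qquad s>0. \tag{4}
$$

*In particular, if all batteries have unit size and $s<1/\max_i\mu_i$, then*

$$
V(s)>\prod_{i=1}^N(1-\mu_is). \tag{5}
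$$

Throughout, we write

$$
\langle f\rangle=\frac1{T-2s}\int_{2s}^Tf(t)\,dt.
$$

The symbol $o(1)$ attached to such averages denotes a term that vanishes as $T\to\infty$, uniformly over policies and values of $U$.

**Lemma 1.** *If $\langle-\ln v_i\rangle\le c_i+o(1)$ for every $i$, with constants $c_i$, then $V(s)\ge\exp(-\sum_ic_i)$.*

*Proof.* By (2) and Jensen's inequality,

$$
\big\langle\mathbb P(a(t)\ge s\mid U)\big\rangle\ge\exp\Big(\sum_i\langle\ln v_i\rangle\Big).
$$

Average over $U$ and let $T\to\infty$. ∎

We may now fix $U$, consider one sensor, and drop its index. A genie marks each arriving unit as *good* with probability $p$, independently. Each attempt spends the oldest stored unit, and succeeds exactly when that unit is good. The sensor never sees the mark of an unspent unit. This construction therefore reproduces the erasure channel, with or without private acknowledgments.

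Good units arrive as a Poisson process of rate $\mu$. Let $Z(t)\in\{0,\dots,B\}$ be the number of good units in the battery. It is determined by the marked arrivals up to time $t$. It increases only at good arrivals, and decreases by one at each success. Define

$$
F_k(t)=\mathbb P(Z(t)\le k),\qquad w(t)=\mathbb P\big(\text{a success occurs in }I_t,\ Z(t)=B\big).
$$

**Lemma 2.** *With $x=\mu s$, for every $t\ge s$,*

$$
v(t)\ \ge\ e^{-Bx}\,(1-w(t))\prod_{k=0}^{B-1}\frac{F_k(t-s)}{F_k(t)}. \tag{6}
$$

*Consequently,*

$$
\langle-\ln v\rangle\le Bx+\langle-\ln(1-w)\rangle+o(1). \tag{7}
$$

*Proof.* Let $A_k$ be the event that a success occurs in $I_t$ and $Z(t)=k$. Put

$$
R_k=v(t)+\sum_{j<k}\mathbb P(A_j),
$$

so that $R_0=v(t)$ and $R_B=1-w(t)$. Let $D_k$ be the event that $Z(t-s)\le k$ and no good unit arrives in $I_t$. Then $\mathbb P(D_k)=e^{-x}F_k(t-s)$. This is positive, because $F_k(u)\ge e^{-\mu u}$ for all $u$.

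On $D_k$ we have $Z(t)\le k$, and if a success occurs in $I_t$ then $Z(t)\le k-1$. This has two consequences. First, $\mathbb P(D_k)\le R_k$. Second, $D_k$ and $A_k$ are disjoint subsets of $\{Z(t)\le k\}$. Hence

$$
\frac{F_k(t)}{e^{-x}F_k(t-s)}\ \ge\ 1+\frac{\mathbb P(A_k)}{\mathbb P(D_k)}\ \ge\ 1+\frac{\mathbb P(A_k)}{R_k}=\frac{R_{k+1}}{R_k}.
$$

Multiplying over $k=0,\dots,B-1$ gives (6).

To obtain (7), take logarithms in (6) and integrate, using

$$
\int_{2s}^T\ln\frac{F_k(t)}{F_k(t-s)}\,dt=\int_{T-s}^T\ln F_k-\int_s^{2s}\ln F_k\le2\mu s^2. \qquad∎
$$

*Proof of Theorem 1.* Let $\gamma=1-e^{-x}$. Just after a success, $Z\le B-1$. The event defining $w(t)$ therefore requires a success in $I_t$ followed by a good arrival no later than $t$. Let $t_j$ be the success times. By the strong Markov property of the good arrivals,

$$
w(t)\le\gamma,\qquad w(t)\le\mathbb E\sum_{j:\,t_j\in I_t}\big(1-e^{-\mu(t-t_j)}\big).
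$$

The expected number of successes by time $T$ is at most $\mu T$. Integrating the second bound gives

$$
\langle w\rangle\le\mu\int_0^s(1-e^{-\mu u})\,du+o(1)=x-\gamma+o(1).
$$

By convexity, $-\ln(1-w)\le xw/\gamma$ for $0\le w\le\gamma$. Substituting in (7),

$$
\langle-\ln v\rangle\le Bx+\frac{x(x-\gamma)}{\gamma}+o(1)=(B-1)x+\psi(x)+o(1).
$$

Lemma 1 now gives (4).

Finally, $\psi(x)=\frac{x^2}2+\frac{x^2}2\coth\frac x2$, and $z\coth z\le1+z^2/3$. Thus

$$
\psi(x)\le x+\frac{x^2}2+\frac{x^3}{12}<-\ln(1-x),\qquad0<x<1, \tag{8}
$$

which gives (5). ∎

## IV. Optimal Unit-Battery Policies: Threshold Policies

In this section all batteries have unit size. We begin with the average AoI. Let $\mu_\Sigma=\sum_i\mu_i$ and $\mu_{\max}=\max_i\mu_i$.

**Theorem 2.** *(a) Every decentralized policy, even with private acknowledgments, satisfies*

$$
\Delta\ \ge\ \int_0^\infty e^{-\sum_i\psi(\mu_is)}\,ds\ >\ \frac1{\mu_\Sigma+\mu_{\max}}. \tag{9}
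$$

*The right side is the average AoI of greedy updating after adding one copy of a sensor with the largest $\mu_i$.*

*(b) For identical sensors and fixed $q\in[0,1)$, as $N\to\infty$,*

$$
N+1-O\Big(\frac{(\ln N)^2}{N}\Big)\ \le\ \frac1{(1-q)\Delta^*}\ <\ N+1. \tag{10}
$$

*The left inequality is attained by the threshold $\theta=4\ln N/((1-q)N)$.*

*Proof.* (a) We have $\mathbb E[a(t)]=\int_0^\infty\mathbb P(a(t)\ge s)\,ds$. The first inequality follows from Fatou's lemma and the $\liminf$ form of (4).

For $s\le1/\mu_{\max}$, Bernoulli's inequality gives $1-\mu_is\ge(1-\mu_{\max}s)^{\mu_i/\mu_{\max}}$. By (8), the integral in (9) is therefore strictly larger than

$$
\int_0^{1/\mu_{\max}}(1-\mu_{\max}s)^{\mu_\Sigma/\mu_{\max}}\,ds=\frac1{\mu_\Sigma+\mu_{\max}}.
$$

(b) The right inequality follows from (a). For the left one, let every sensor use a threshold $\theta\le1$. Write $v(t,s)$ for $v_i(t)$ with window length $s$. It is nonincreasing in $s$, so for $t\ge\theta$,

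$$
\mathbb E[a(t)]\le\int_0^\theta v(t,s)^N\,ds+v(t,\theta)^{N-1}\int_0^tv(t,s)\,ds.
$$

The last integral is the expected AoI of one sensor operating alone. By the renewal-reward calculation in [1, Sec. IV], its time average tends to

$$
\frac{\mathbb E[X^2]}{2\,\mathbb E[X]}+\frac qp\,\mathbb E[X].
$$

This is at most $3/(2p)$, since $1\le\mathbb E[X]\le3/2$ and $\mathbb E[X^2]\le3$. Using (3) and $1/\rho(\theta)\le1+\theta^2/2$, we get

$$
p\Delta\le\frac{1+\theta^2/2}{N+1}+\frac32\,e^{-p\rho(\theta)\theta(N-1)}.
$$

For $\theta=4\ln N/(pN)$ and large $N$, the exponential is at most $N^{-3}$. This proves (10). ∎

Thus a common clock, shared randomness and private acknowledgments are together worth less than one sensor. For large $N$, a local timer alone recovers almost all of that gain.

For the violation probability, the decentralized problem can be solved exactly.

**Theorem 3.** *Suppose that there is no feedback, all batteries have unit size, and $r_is\le\min\{1/20,\ p_i/2\}$ for every $i$. Then, for every $N$, it is optimal for each sensor to use the $s$-threshold policy, and*

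$$
V^*(s)=\prod_{i=1}^N\frac{q_ir_is+e^{-r_is}}{r_is+e^{-r_is}}. \tag{11}
$$

The converse requires the following sharp form of the logarithmic budget, which is proved in the Appendix.

**Lemma 3.** *Consider one unit-battery sensor with $r=1$ and no feedback. Let $s\le\min\{1/20,\ p/2\}$. Then*

$$
\langle\ln v\rangle\ge\ln\big(1-ps\rho(s)\big)-o(1). \tag{12}
$$

*If $q=0$, then also*

$$
\langle\ln(1-w)\rangle\ge\ln\rho(s)-o(1). \tag{13}
$$

*Proof of Theorem 3.* The $i$th factor of (11) equals $1-\mu_is\rho(r_is)$. By (2) and (3), the $s$-threshold policy attains (11). For the converse, apply (12) to each sensor after rescaling time by $r_i$, and use Lemma 1. ∎

The optimal threshold depends on neither $N$ nor the erasure probabilities, and the policy makes no use of the common clock.

As a numerical example, take $N=100$ identical sensors with $q=0.2$. Greedy updating gives $\Delta=0.0125$. The pooling bound is $0.0075$, whereas Theorem 2 gives $\Delta^*>0.01237$. For $s=0.05$, Theorem 3 gives $V^*(s)\approx0.01696$, compared with $e^{-4}\approx0.01832$ for greedy updating.

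## V. Larger Batteries and Common Feedback

With two or more units of storage, a sensor can hold a reserve for its turn while it continues to harvest. The common clock then becomes valuable.

**Theorem 4.** *Consider identical sensors with battery size $B\ge1$ and $q=0$, and let $s\le1/20$. Then*

$$
V^*(s)\ge\Big(\frac{e^{-Bs}}{s+e^{-s}}\Big)^N\quad\text{for every }N,\qquad
\lim_{N\to\infty}-\frac1N\ln V^*(s)=Bs+\ln(s+e^{-s}). \tag{14}
$$

*Proof.* For $B=1$ this is Theorem 3, so let $B\ge2$.

*Converse.* To each sensor we attach an auxiliary unit-battery sensor, driven by the same arrivals. It makes an attempt in two situations: when an arrival finds the real battery at level at most $B-2$, and when the real sensor transmits from level $B$. This is a feasible online policy, and the auxiliary battery is full exactly when the real one is.

Suppose that the real sensor transmits in $I_t$ and is full at time $t$. Either that transmission was made from level $B$, or it left at most $B-2$ units. In the second case, a later arrival in $I_t$ found at most $B-2$ units. In both cases the auxiliary sensor makes an attempt in $I_t$ and is full at $t$.

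The real $w(t)$ is therefore at most the auxiliary one. Combining (7) with (13) gives $\langle-\ln v\rangle\le Bs-\ln\rho(s)+o(1)$. Lemma 1 yields the inequality in (14).

*Achievability.* Each sensor works in cycles of length $C=T_0+(B-1)s$, starting with an empty battery.

- During $[0,T_0)$, it stores its first $B-1$ arrivals as a reserve. It then runs the $s$-threshold policy on the remaining battery cell.
- At each time $T_0+(k-1)s$, for $k=1,\dots,B-1$, it spends one reserve unit if one is left.
- At time $C$, it spends whatever remains.

Fix a small $\varepsilon>0$. Once the reserve is filled, the threshold attempts form a delayed renewal process. By Blackwell's theorem, there is a $t_0$, independent of $T_0$, such that

$$
-\ln v(t)\ge-\ln(1-s\rho(s))-\varepsilon=s-\ln\rho(s)-\varepsilon,\qquad t_0\le t<T_0.
$$

Let $M$ be the number of arrivals in $[0,T_0)$. For $T_0\le t<C$ we have $v(t)\le\mathbb P(M<B-1)$, and $-\ln\mathbb P(M<B-1)\sim T_0$ as $T_0\to\infty$.

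Let sensor $i$ start its cycles at times $iC/N+kC$, $k\ge0$. At any time $t\ge C$, a part of the cycle of length $\ell$ is occupied by at least $N\ell/C-1$ sensors. By (2),

$$
\liminf_{N\to\infty}-\frac1N\ln V^*(s)\ge\frac{T_0-t_0}{C}\big(s-\ln\rho(s)-\varepsilon\big)-\frac{(B-1)s}{C}\ln\mathbb P(M<B-1).
$$

Letting $T_0\to\infty$ and then $\varepsilon\to0$ gives $Bs-\ln\rho(s)$. ∎

Theorem 1 also shows that separate batteries cannot act as one large battery. For identical sensors with any $q$, any fixed $B$ and any fixed $x>0$, it gives

$$
\liminf_{N\to\infty}V^*\Big(\frac{x}{pN}\Big)\ge e^{-Bx}, \tag{15}
$$

although the total storage $NB$ grows without bound.

We conclude this section by showing that Theorem 2 needs unit batteries, and that (15) needs the absence of common feedback.

**Proposition 1.** *Consider identical sensors with fixed $q\in[0,1)$.*

*(a) If $B=2$ and there is no feedback, then $\limsup_{N\to\infty}pN\Delta^*<1$.*

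*(b) Suppose that $B=1$ and every sensor instantly hears every acknowledgment. For each $x>1$, there are $c>0$ and policies with $V(x/(pN))\le e^{-cN}$ for all large $N$.*

*Proof.* In both parts we ignore the first cycle, which does not affect time averages.

(a) Assign sensor $i$ the slots $i/N+k$, $k\ge0$. It keeps the first unit that arrives after a slot, and spends it at its next slot. It spends all other units on arrival. Each slot then carries a success independently with probability $\sigma=p(1-e^{-1})$.

Fix $x>0$, take $s=x/N$, and let $K$ be the number of slots in $I_t$. Consider a sensor that has no slot in $I_t$, and whose last slot was at time $t-s-u$. It succeeds in $I_t$ with probability at least $(1-e^{-u})(1-e^{-ps})$. As $N\to\infty$, the sum of these lower bounds tends to $\beta x$, uniformly in $t$, where

$$
\beta=p\int_0^1(1-e^{-u})\,du=p-\sigma.
$$

So $\mathbb P(a(t)\ge x/N)$ is asymptotically at most $(1-\sigma)^Ke^{-\beta x}$. It is also always at most $(1-\sigma)^{\lfloor x\rfloor}$. Dominated convergence gives $\limsup N\Delta\le\bar h$, where $\bar h$ is the average AoI of a Poisson stream of rate $\beta$ merged with a Bernoulli($\sigma$) stream on the integers.

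The steady-state expected age $h(t)$ of this merged stream has period $1$. It satisfies $h'=1-\beta h$ between integers, and is multiplied by $1-\sigma$ at integers. It is therefore strictly increasing between integers. Balancing its rise and fall over one period gives $1=\beta\bar h+\sigma h(1^-)>p\bar h$.

(b) Let $s=x/(pN)$. Since $x>1$, we can choose $C>0$ and an integer $G$ with $1-e^{-C(1-1/G)}>C/x$. Split the sensors into $G$ nearly equal groups, which take turns of length $C/G$ cyclically. At every multiple of $s$, the charged members of the active group transmit one after another until an acknowledgment is heard. A group empties its batteries at the end of its turn.

At the start of a turn, each member holds a good unit independently with probability $p(1-e^{-C(1-1/G)})$. The turn requires at most $(N/G)\,pC/x+1$ successes. By Hoeffding's inequality for the binomial distribution [17], the probability of having too few good units is exponentially small in $N$. When there are enough, every round of the turn succeeds. Finally, $a(t)<s$ whenever the latest round has succeeded. ∎

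## VI. Conclusion

Decentralized status updating without feedback has been studied for sensors with independent Poisson energy arrivals that observe one process. With unit batteries, the optimal average AoI has been shown to lie between that of greedy updating and that of greedy updating with one more copy of the best sensor. For many identical sensors, the gain approaches one full sensor. For short deadlines, threshold policies have been shown to be exactly optimal with unit batteries, and the violation exponent has been found for every battery size on channels without erasures.

Three questions remain open. The exact minimum average AoI for a given $N\ge2$ is not determined. The range of deadlines in Theorems 3 and 4 has not been optimized. For $B\ge2$ with erasures, Theorem 1 bounds the violation exponent but we have not identified it.

## Appendix: Proof of Lemma 3

Put

$$
\gamma=1-e^{-s},\qquad\kappa=s-\gamma,\qquad\rho=\rho(s)=\frac1{1+\kappa},\qquad w_*=1-\rho=\kappa\rho.
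$$

For $s\le1/20$ we have $0.49s^2\le w_*\le\kappa\le s^2/2$. Let $\|f\|=\langle f^2\rangle^{1/2}$. Shifting a bounded function by at most $s$ changes its average and its norm by $o(1)$. We suppress these $o(1)$ terms in all averaged relations below.

*Step 1: Balance equations.* Let $n(t)$ be the number of attempts in $I_t$. Define

$$
\begin{aligned}
F(t)&=\mathbb P(\text{battery empty at }t), & b(t)&=\mathbb P(\text{empty at }t,\ n(t)=0),\\
g(t)&=\mathbb P(\text{full at }t,\ n(t)=0), & w(t)&=\mathbb P(\text{full at }t,\ n(t)\ge1),\\
m(t)&=\mathbb E[(n(t)-1)^+].
\end{aligned}
$$

For $q=0$, this $w$ is the function of Section III. We have

$$
F+g+w=1,\qquad b(t)=e^{-s}F(t-s)\le F(t).
$$

Let $J(t)$ be the expected number of attempts in $I_t$ that are followed by an arrival no later than $t$. Every attempt except the last has this property. The last has it exactly when the battery is full at $t$. Hence $J=w+m$.

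Arrivals that find the battery empty occur at expected rate $F(u)$. Each such arrival in $I_t$ refills the battery either after an attempt in $I_t$ or after it was empty at time $t-s$. The second kind occurs with probability $\gamma F(t-s)$. Therefore

$$
J=LF,\qquad\text{where}\quad(Lf)(t)=\int_{t-s}^tf(u)\,du-\gamma f(t-s).
$$

In particular, $w$, $m$ and $J$ are all at most $s$, and $\langle J\rangle=\kappa\langle F\rangle$.

Set $y=J-w_*$ and $\delta=\langle g\rangle-\langle m\rangle$. Averaging the identity $F+J=1-g+m$ gives

$$
\langle F\rangle=\rho(1-\delta),\qquad\langle y\rangle=-w_*\delta. \tag{16}
$$

*Step 2: The fluctuations of $J$ are small.* We have $F-\rho=m-g-y$, and $L$ maps the constant $\rho$ to $w_*$. Thus

$$
y=Lm-Lg-Ly.
$$

Minkowski's inequality gives $\|Lf\|\le2s\|f\|$. Since $m\le s$, it follows that $\|Lm\|\le2s^{3/2}\langle m\rangle^{1/2}$.

For $g$ we need a finer bound. Let $0\le u\le s$. If the event defining $g(t+u)$ holds and there is no arrival in $(t-s,t+u]$, then the event defining $g(t)$ also holds. Hence $g(t+u)-g(t)\le s+u$. Averaging the identity

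$$
\big(g(t+u)-g(t)\big)^2=g(t)^2-g(t+u)^2+2g(t+u)\big(g(t+u)-g(t)\big)
$$

then gives $\|g(\cdot+u)-g\|^2\le2(s+u)\langle g\rangle$. Now write

$$
(Lg)(t)=\int_0^s\big[g(t-s+u)-g(t-s)\big]du+\kappa g(t-s).
$$

Since $\int_0^s\sqrt{2(s+u)}\,du\le\sqrt3\,s^{3/2}$ and $\|g\|^2\le\langle g\rangle$,

$$
\|Lg\|\le\big(\sqrt3\,s^{3/2}+s^2/2\big)\langle g\rangle^{1/2}\le2s^{3/2}\langle g\rangle^{1/2}.
$$

Combining the bounds, $(1-2s)\|y\|\le2s^{3/2}\big(\langle g\rangle^{1/2}+\langle m\rangle^{1/2}\big)$. For $s\le1/20$ this implies

$$
\frac{\|y\|^2}{2(1-s)}\le\frac{4s^3\big(\langle g\rangle+\langle m\rangle\big)}{(1-s)(1-2s)^2}\le0.26s^2\big(\langle g\rangle+\langle m\rangle\big)\le\frac23w_*\big(\langle g\rangle+\langle m\rangle\big). \tag{17}
$$

*Step 3: A pointwise bound on $v$.* Without feedback, the erasures are independent of the attempt times, so $v(t)=\mathbb E[q^{n(t)}]$. Bernoulli's inequality gives

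$$
q^n\ge q+p\,\mathbf 1\{n=0\}-pq(n-1)^+.
$$

Put $\zeta=q/(q+pb)\in[0,1]$. Then

$$
v\ge q+pb+pg-pqm\ge(q+pb+pg)(1-p\zeta m).
$$

Since $b\le F$ and $q+pF+pg=1-pw$,

$$
q+pb+pg\ge(q+pb)\Big(1+\frac{pg}{q+pF}\Big)=\frac{q+pb}{q+pF}\,(1-pw).
$$

Define $\chi=(1-\zeta)m$ and $\hat w=w+\zeta m=J-\chi$. Note that $\chi\ge pbm$ and $0\le\hat w\le s$. The last two displays give

$$
v(t)\ge\frac{q+pe^{-s}F(t-s)}{q+pF(t)}\,\big(1-p\hat w(t)\big).
$$

Let

$$
\phi(z)=\ln\frac{q+pe^{-s}z}{q+pz}\in[-s,0],\qquad0<z\le1.
$$

Because $e^{-t}\le q+pF(t)\le1$, the terms $\ln(q+pF)$ telescope as in the proof of Lemma 2. We obtain

$$
\langle\ln v\rangle\ge\Phi,\qquad\text{where}\quad\Phi=\langle\phi(F)\rangle+\langle\ln(1-p\hat w)\rangle. \tag{18}
$$

*Step 4: Comparison with the threshold policy.* Let

$$
v_*=1-ps\rho=q+pe^{-s}\rho,\qquad u_*=1-pw_*=q+p\rho.
$$

The function $\phi$ is convex, since $\phi''(z)=p^2(q+pz)^{-2}-p^2(qe^s+pz)^{-2}\ge0$. Also $\phi(\rho)=\ln(v_*/u_*)$ and $\phi'(\rho)=-pq\gamma/(u_*v_*)$. By (16),

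$$
\langle\phi(F)\rangle\ge\ln\frac{v_*}{u_*}+\frac{pq\gamma\rho}{u_*v_*}\,\delta. \tag{19}
$$

Next, apply the inequality $\ln z\ge z-1-(z-1)^2/(2\min\{z,1\})$ with $z=(1-p\hat w)/u_*$. Here $z-1=-p(y-\chi)/u_*$ and $u_*\min\{z,1\}\ge1-s$. Thus

$$
\frac{u_*}p\ln\frac{1-p\hat w}{u_*}\ge-y+\chi-\frac{(y-\chi)^2}{2(1-s)}. \tag{20}
$$

Both $y$ and $y-\chi=\hat w-w_*$ are at least $-w_*$. Therefore

$$
(y-\chi)^2=y^2-\chi\big(y+(y-\chi)\big)\le y^2+2w_*\chi.
$$

Let $A=w_*+q\gamma\rho/v_*$. Since $q\le v_*$, we have $w_*\le A\le\rho(\kappa+\gamma)\le s$. Average (20), and combine it with (16), (17) and (19):

$$
\begin{aligned}
\frac{u_*}p(\Phi-\ln v_*)&\ge A\delta+\Big(1-\frac{w_*}{1-s}\Big)\langle\chi\rangle-\frac{\|y\|^2}{2(1-s)}\\
&\ge\frac A3\big(\langle g\rangle-5\langle m\rangle\big)+0.99\,p\,\langle bm\rangle. 
\end{aligned}\tag{21}
$$

It remains to control $\langle m\rangle$. Multiply $(F+g+w)(t-s)=1$ by $m(t)$, and use $m,w\le s$:

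$$
m(t)\le e^sb(t)m(t)+s\,g(t-s)+s\,m(t).
$$

For $s\le1/20$, averaging gives $5\langle m\rangle\le5.54\langle bm\rangle+\langle g\rangle$. The right side of (21) is therefore at least $(0.99p-1.85s)\langle bm\rangle$. This is nonnegative because $s\le p/2$.

Hence $\Phi\ge\ln v_*-o(1)$, and (18) gives (12). When $q=0$ we have $\phi\equiv-s$, $\hat w=w$ and $v_*=\rho e^{-s}$, so the same bound on $\Phi$ gives (13). ∎
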